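# Minimax High-Dimensional MVDR Beamforming under Steering Mismatch and Heavy-Tailed Noise of Unknown Covariance via Signed Snapshot Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the largest output signal-to-interference-plus-noise ratio (SINR) that any beamformer can guarantee when the steering vector is mismatched, a Gaussian desired signal is present in the training data, and the noise is compound-Gaussian with an unknown, unstructured covariance. For $N$ sensors and $n$ independent snapshots with $N/n\to c\in(0,1)$, the minimax SINR converges to the root of one scalar equation, for every distribution of the noise texture $\tau$. A minimum variance distortionless response (MVDR) beamformer with signed snapshot weights attains this value if $\mathbb E[1/\tau]<\infty$, and approaches it arbitrarily closely otherwise. For nonconstant textures, a sample-based version does the same without knowing the signal power, the mismatch or the texture distribution. Under nonzero mismatch, the limiting SINR of nonnegative weights of Maronna or Tyler type vanishes as the signal power grows. The minimax SINR stays positive once $n/N$ exceeds an explicit threshold. If $\mathbb E[1/\tau]=\infty$, it does not depend on the mismatch at all.

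## 1. Introduction

The MVDR beamformer [1] requires a covariance matrix and a steering vector, and in practice neither is known exactly. The Reed–Mallett–Brennan rule [2] gives the cost of estimating the covariance by sample matrix inversion (SMI) from signal-free Gaussian data. If the signal of interest (SoI) is in the data and the steering vector is wrong, the loss is much larger, because the beamformer cancels the SoI as if it were interference [3, 4]. Many remedies have been designed [5–7]. They do not tell us how much of this loss is unavoidable with a limited number of snapshots. A converse over all beamformers was recently proved in [8], for fixed $N$, signal-free training and an exact steering vector.

Heavy-tailed noise is usually treated as a further impairment and is handled with robust scatter estimators [9, 10]. These estimators give each snapshot a positive weight that decreases with its noise level. Their large-dimensional behavior for sources in impulsive noise was described by Couillet [11].

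In [12], Yang, Chai and Ma combined that description with the spiked design of [13], and optimized the leading eigenvalues of Maronna's estimator for MVDR beamforming. Their method assumes white noise and an exact steering vector, and they leave mismatch as future work. One feature of their model is the starting point here: the texture multiplies the noise but not the sources. Quiet and loud snapshots therefore contain the SoI in different proportions, and this carries information about its true steering vector.

This paper finds the exact value of that information when the noise covariance is arbitrary and unknown. Let $t$ be the oracle SINR and $\theta<\pi/2$ the mismatch angle after whitening. For a Gaussian SoI in compound-Gaussian noise with $N/n\to c\in(0,1)$, we prove that the minimax SINR over all measurable beamformers converges to the unique root $\gamma^*\in(0,t)$ of

$$
\mathbb E\left[\frac{\tau+t}{\tau+\gamma}\right]\left(\lambda+(1-\lambda)\frac{\gamma}{t}\right)=1-c,
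\qquad
\lambda=\frac{(1-c)\tan^2\theta}{c+(1+t\,\mathbb E[1/\tau])\tan^2\theta},
\tag{1}
$$

where $\lambda=0$ if $\mathbb E[1/\tau]=\infty$. When $\mathbb E[1/\tau]<\infty$, the value is attained by

$$
\mathbf h\propto\left[\sum_{j=1}^n\left(\frac1{\tau_j+t}-\frac{\lambda}{\tau_j}\right)\mathbf x_j\mathbf x_j^H\right]^{-1}\bar{\mathbf a},
\tag{2}
$$

where $\bar{\mathbf a}$ is the presumed steering vector. Sufficiently quiet snapshots, which robust estimators weight most, receive *negative* weights. For nonconstant textures, we estimate every quantity in (2) from the data. The construction also tolerates a fixed number of texture-free interferers, provided that oracle beamformers would suppress them and that none has one exceptional power.

Several ideas used here have earlier sources. Changes of variance are known to identify mixtures in fixed dimension [14, 15], as are pairs of scatter matrices [16]. In high dimension, optimal weights and fundamental limits for heteroscedastic principal component analysis were obtained in [17–19], with known noise covariance. Signed weights occur in optimal spectral methods for phase retrieval [20]. To our knowledge, the minimax law (1) and the beamformer (2) are new.

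## 2. Background

### 2.1. Signal model and mismatched MVDR beamforming

The array observes, for $j=1,\dots,n$,

$$
\mathbf x_j=\sqrt p\,\mathbf a\,z_{1j}+\sum_{i=2}^m\sqrt{p_i}\,\mathbf a_i z_{ij}+\sqrt{\tau_j}\,\boldsymbol\Sigma^{1/2}\mathbf o_j .
\tag{3}
$$

The model of [12] has $\boldsymbol\Sigma=\sigma^2\mathbf I$. Here $\boldsymbol\Sigma\succ0$ is arbitrary, so it may include clutter of any rank that shares the texture. The true steering vector $\mathbf a$ is unknown, and the receiver holds a presumed vector $\bar{\mathbf a}$.

Let $\mathbf R=\sum_{i\ge2}p_i\mathbf a_i\mathbf a_i^H$ and $\mathbf K=\boldsymbol\Sigma+\mathbf R$. The performance of a beamformer is

$$
\gamma(\mathbf h)=\frac{p|\mathbf h^H\mathbf a|^2}{\mathbf h^H\mathbf K\mathbf h},\qquad \gamma(\mathbf 0)=0 .
$$

This is the output SINR under the usual normalization $\mathbb E\tau=1$, although our results need no positive moment of $\tau$. The oracle SINR and the mismatch angle are

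$$
t_N=\max_{\mathbf h}\gamma(\mathbf h)=p\,\mathbf a^H\mathbf K^{-1}\mathbf a,
\qquad
\cos^2\theta_N=\frac{|\bar{\mathbf a}^H\mathbf K^{-1}\mathbf a|^2}{(\bar{\mathbf a}^H\mathbf K^{-1}\bar{\mathbf a})(\mathbf a^H\mathbf K^{-1}\mathbf a)} .
$$

### 2.2. Sample-based beamforming with weighted scatter matrices

Given real weights $\hat w_j$, set

$$
\hat{\mathbf S}=\frac1n\sum_{j=1}^n\hat w_j\mathbf x_j\mathbf x_j^H .
$$

The *weighted MVDR beamformer* is any nonzero $\hat{\mathbf h}$ with $\hat{\mathbf S}\hat{\mathbf h}\in\operatorname{span}(\bar{\mathbf a})$. Such a vector always exists, and it is proportional to $\hat{\mathbf S}^{-1}\bar{\mathbf a}$ when $\hat{\mathbf S}$ is invertible.

Constant weights give SMI, and we call $\hat w_j=1/\tau_j$ the Tyler-type weights. Under the hypotheses of [11, Theorem 1], Maronna's estimator is asymptotically of this form, with positive weights bounded by a multiple of $1/(1+\tau_j)$. We allow weights of either sign.

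## 3. Minimax Robust High-Dimensional Beamformer Design

### 3.1. Minimax formulation

Take $m=1$, with independent $z_{1j}\sim\mathcal{CN}(0,1)$, $\mathbf o_j\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and $\tau_j\sim\nu$. Define

$$
V_N=\sup_{\hat{\mathbf h}}\ \inf_{(p,\mathbf a,\boldsymbol\Sigma):\ t_N=t,\ \theta_N\le\theta}\mathbb E\,\gamma(\hat{\mathbf h}).
\tag{4}
$$

The supremum is over all measurable, possibly randomized, functions of the snapshots. They may depend on $\bar{\mathbf a}$, $t$, $\theta$ and $\nu$, and no invariance is required.

We first compute the limiting SINR of signed weights. We then give weights that no beamformer can improve on in the sense of (4). Finally, we estimate those weights from the snapshots.

### 3.2. Deterministic equivalent $\bar\gamma(w)$ and the minimax weights

The performance results hold in a wider setting than (4).

**Assumption 1.**

a. The $\tau_j$ are i.i.d. with law $\nu$ on $(0,\infty)$. The vectors $\mathbf z_j=(z_{1j},\dots,z_{mj})^T$ are i.i.d. with a fixed law, mean zero and identity covariance. The $\mathbf o_j$ are i.i.d., either $\mathcal{CN}(\mathbf 0,\mathbf I)$ or uniform on the sphere of radius $\sqrt N$. These three families are independent.

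b. The number $m$ is fixed, $N/n\to c\in(0,1)$, $t_N\to t\in(0,\infty)$ and $\theta_N\to\theta\in[0,\pi/2)$.

c. The $m-1$ largest eigenvalues of $\mathbf K^{-1}\mathbf R$ converge to $\pi_2,\dots,\pi_m\in[0,1]$, and

$$
\frac{\mathbf v^H\mathbf K^{-1}\mathbf R\mathbf K^{-1}\mathbf v}{\mathbf v^H\mathbf K^{-1}\mathbf v}\to0\qquad\text{for }\mathbf v\in\{\mathbf a,\bar{\mathbf a}\}.
$$

Part c is vacuous for $m=1$. It says that the oracle beamformers steered at $\mathbf a$ and $\bar{\mathbf a}$ leave negligible residual interference. After whitening by $\boldsymbol\Sigma$, it holds if the interference subspace is asymptotically orthogonal to both vectors. It also holds if that subspace stays at a positive angle from both and the nonzero eigenvalues of $\boldsymbol\Sigma^{-1}\mathbf R$ diverge.

Write $T=\tan^2\theta$. Call $\varepsilon\ge0$ *allowed* if $\mathbb E[1/(\tau+\varepsilon)]<\infty$. A measurable function $w$ is *admissible* if $(\tau+\varepsilon)w(\tau)$ is bounded for an allowed $\varepsilon$, and there is $\delta>0$ such that $\inf_\tau(1+\delta\tau w(\tau))>0$ and

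$$
\ell=\frac{\delta\tau w(\tau)}{1+\delta\tau w(\tau)}
\qquad\text{satisfies}\qquad
\mathbb E\ell=c,\quad \mathbb E\ell^2<c .
\tag{5}
$$

Such a $\delta$ is unique (Appendix A). It always exists if $w>0$, since then $0<\ell<1$ and $\mathbb E\ell$ increases from $0$ to $1$ with $\delta$. Define

$$
b(w)=1+\frac tc\,\mathbb E[\ell/\tau].
$$

**Theorem 1 (Deterministic Equivalent for Signed Weights).** *Let Assumption 1 hold and let $w$ be admissible. Suppose that $\max_j(\tau_j+\varepsilon)|\hat w_j-w(\tau_j)|\to0$ in probability, with $\varepsilon$ as above, and that $\pi_i(1+t-b(w))\ne t$ for $i=2,\dots,m$. Then, in probability,*

$$
\gamma(\hat{\mathbf h})\to\bar\gamma(w)=\frac{t\,(c-\mathbb E\ell^2)}{c+t\,\mathbb E[\ell^2/\tau]+c\,T\,b(w)^2}.
\tag{6}
$$

*Proof:* See Appendix A.

Mismatch enters (6) only through $Tb(w)^2$. Nonnegative weights force $b(w)$ to grow linearly in $t$. Negative weights on quiet snapshots can bring it close to zero. For allowed $\varepsilon$, define

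$$
w_\varepsilon(\tau)=\frac1{\tau+t}-\frac{\lambda_\varepsilon}{\tau+\varepsilon},
\qquad
\lambda_\varepsilon=\frac{(1-c)T}{c+T\left(1+t\,\mathbb E[1/(\tau+\varepsilon)]\right)} .
\tag{7}
$$

The following is the main result.

**Theorem 2 (Minimax SINR and Minimax Weights).** *Let $N/n\to c\in(0,1)$, $t>0$ and $\theta\in[0,\pi/2)$, and let $\nu$ be any law on $(0,\infty)$. Equation (1) has a unique root $\gamma^*\in(0,t)$, and the following hold.*

*(i) $V_N\to\gamma^*$. The limit is the same if the textures are revealed to the beamformer.*

*(ii) For all small $\varepsilon>0$, the function $w_\varepsilon$ is admissible. As $\varepsilon\downarrow0$,*

$$
\bar\gamma(w_\varepsilon)\to\gamma^*,
\qquad
b(w_\varepsilon)\to b^*=\frac{(1-c)(t-\gamma^*)}{\gamma^*\left(c+T(1+t\,\mathbb E[1/\tau])\right)},
$$

*with the convention $0\cdot\infty=0$. If $\mathbb E[1/\tau]<\infty$, then $w_0$ is admissible, $\bar\gamma(w_0)=\gamma^*$ and $b(w_0)=b^*$.*

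*Proof:* See Appendix B.

For $\lambda>0$, the least favorable noise is white except for one reduced eigenvalue along the true steering vector. An unknown rank-one change in the noise covariance is thus already as harmful as an entirely unknown covariance. If the noise is known to be exactly white, the bound does not apply, and methods such as [12] can use that knowledge.

### 3.3. Estimated minimax weights and proposed algorithm

The weights (7) involve the textures, $t$ and $T$. We recover the textures, up to a common factor, from leave-one-out quadratic forms. This follows [11], except that the ordinary sample covariance suffices. We then recover $t$ and $T$ from three Capon power estimates.

**Algorithm 1: Minimax Signed-Weight MVDR Beamformer** (input: the snapshots, $\bar{\mathbf a}$, and $\varepsilon\ge0$)

1. Compute $\hat\tau_j=\mathbf x_j^H\big(\sum_{l\ne j}\mathbf x_l\mathbf x_l^H\big)^{-1}\mathbf x_j$.

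2. For $i=1,2,3$, find $\hat\delta_i>0$ with $\sum_j\hat\delta_i\hat\tau_j/((1+\hat\delta_i)\hat\tau_j+i)=N$, and compute
$$
\hat\kappa_i=\frac1N\sum_j\frac{\hat\delta_i}{(1+\hat\delta_i)\hat\tau_j+i},
\qquad
f_i=\frac1{\hat\delta_i}\,\bar{\mathbf a}^H\Big(\frac1n\sum_j\frac{\mathbf x_j\mathbf x_j^H}{\hat\tau_j+i}\Big)^{-1}\bar{\mathbf a}.
$$

3. With $D_i=(f_i-f_1)/(\hat\kappa_1-\hat\kappa_i)$ for $i=2,3$, set
$$
\hat t=\frac{D_3-D_2}{\hat\kappa_2D_2-\hat\kappa_3D_3},
\qquad
\hat T=\frac1{1+\hat t\hat\kappa_1}\left(\frac{\hat t f_1}{D_2(1+\hat t\hat\kappa_2)}-1\right)_+ .
$$
If these are undefined or $\hat t\le0$, return the SMI beamformer.

4. Compute $\hat\lambda$ from (7), using $N/n$, $\hat t$, $\hat T$ and the average of $1/(\hat\tau_j+\varepsilon)$.

5. Return the weighted MVDR beamformer $\hat{\mathbf h}_\varepsilon$ with $\hat w_j=1/(\hat\tau_j+\hat t)-\hat\lambda/(\hat\tau_j+\varepsilon)$.

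With the Sherman–Morrison formula in Step 1, the matrix computations take $O(nN^2)$ operations, the same order as SMI.

**Theorem 3 (Estimated Minimax Weights).** *Let Assumption 1 hold, let $\nu$ not be a point mass, and let $\pi_i(1+t-b^*)\ne t$ for $i=2,\dots,m$.*

*(i) If $\mathbb E[1/\tau]<\infty$, then $\gamma(\hat{\mathbf h}_0)\to\gamma^*$ in probability.*

*(ii) Without this moment condition, for every small $\varepsilon>0$, $\gamma(\hat{\mathbf h}_\varepsilon)$ converges in probability to a constant. This constant tends to $\gamma^*$ as $\varepsilon\downarrow0$.*

*Proof:* See Appendix C.

The algorithm needs no uncertainty set. It obtains the minimax value for the mismatch that is actually present.

## 4. Consequences and Numerical Evaluation

### 4.1. Dependence on the noise distribution

**Corollary 1.** *In the setting of Theorem 2:*

*(i) If $\tau\equiv1$, then SMI is asymptotically minimax and $\gamma^*=(1-c)t/(1+ct+T(1+t)^2)$.*

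*(ii) If $\nu$ is not a point mass, then $\gamma^*\to t$ as $c\to0$, for every $\theta<\pi/2$.*

*(iii) If $\mathbb E[1/\tau]=\infty$, then $\gamma^*$ does not depend on $\theta$.*

*(iv) Let $\theta>0$. Every nonnegative admissible $w$ satisfies*

$$
\bar\gamma(w)\le\frac{(1-c)\,t}{1+T(1+\kappa_0t)^2},
\qquad
\kappa_0=\inf_{0\le\ell\le1,\ \mathbb E\ell=c}\frac{\mathbb E[\ell/\tau]}c>0,
\tag{8}
$$

*and this bound vanishes as $t\to\infty$. In contrast, $\gamma^*$ has a positive limit as $t\to\infty$ if and only if either $\mathbb E[1/\tau]=\infty$, or $\mathbb E[1/\tau]<\infty$ and*

$$
c<1-\frac{(\mathbb E[1/\tau])^2}{\mathbb E[1/\tau^2]} .
\tag{9}
$$

*Proof:* See Appendix D.

By (i), in Gaussian noise no design improves asymptotically on the worst-case performance of SMI, and the mismatch loss persists as $c\to0$. By (ii), any fluctuation of the texture removes that persistent loss. For Student noise with $\beta$ degrees of freedom, $1/\tau$ is proportional to a $\chi^2_\beta$ variable, and (9) becomes the snapshot rule

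$$
n>(1+\beta/2)\,N .
$$

The texture simulated in [12] is a scaled square of a Student variable, and it falls under (iii).

### 4.2. Comparison with baselines

Table 1 evaluates (1) and (6) for $c=1/4$, with $\tau$ equal to $0.1$ or $1.9$ with equal probability. The entries are limiting values, not Monte Carlo results.

**Table 1.** Limiting output SINR in dB.

| Oracle SINR $t$ (dB) | 0 | 10 | 20 | 30 |
|---|---|---|---|---|
| Minimax, exact steering | −3.2 | 2.1 | 3.4 | 3.5 |
| Minimax, $T=0.1$ | −4.7 | 0.2 | 1.4 | 1.5 |
| Tyler-type weights, $T=0.1$ | −9.2 | −16.0 | −25.7 | −35.7 |
| Minimax in Gaussian noise, $T=0.1$ | −3.4 | −3.2 | −11.4 | −21.3 |

The first row saturates because the SoI is in the training data. At $t=30$ dB, mismatch costs the minimax beamformer a further 2 dB. By (8), every nonnegative admissible weighting is then below $-15.6$ dB.

## 5. Conclusion

We obtained the limiting minimax SINR under steering mismatch in compound-Gaussian noise of unknown covariance, for $N/n\to c<1$. For nonconstant textures, a sample-based beamformer with signed weights attains it when $\mathbb E[1/\tau]<\infty$ and approaches it otherwise. Finite-sample rates, and texture-free interferers that violate Assumption 1c, are not covered here.

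## References

[1] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, 1969.

[2] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[3] H. Cox, "Resolving power and sensitivity to mismatch of optimum array processors," *J. Acoust. Soc. Am.*, vol. 54, 1973.

[4] D. M. Boroson, "Sample size considerations for adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 16, 1980.

[5] S. A. Vorobyov, A. B. Gershman, and Z.-Q. Luo, "Robust adaptive beamforming using worst-case performance optimization: A solution to the signal mismatch problem," *IEEE Trans. Signal Process.*, vol. 51, 2003.

[6] J. Li, P. Stoica, and Z. Wang, "On robust Capon beamforming and diagonal loading," *IEEE Trans. Signal Process.*, vol. 51, 2003.

[7] L. Zhao, R. Zhou, W. Pu, and D. P. Palomar, "Worst-case and covariance-reconstruction robust adaptive beamforming: Equivalence and closed-form solution," arXiv:2603.09300, 2026.

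[8] Z. Cheng, S. Chen, and D. Song, "Fundamental limits of adaptive beamforming under finite training," arXiv:2609.06136, 2026.

[9] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, 1976.

[10] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[11] R. Couillet, "Robust spiked random matrices and a robust G-MUSIC estimator," *J. Multivariate Anal.*, vol. 140, 2015.

[12] L. Yang, S. Chai, and M. Ma, "Robust high-dimensional MVDR beamforming under heavy-tailed noise via spiked covariance modeling," arXiv preprint, Sept. 2026.

[13] L. Yang, M. R. McKay, and R. Couillet, "High-dimensional MVDR beamforming: Optimized solutions based on spiked random matrix models," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[14] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, 2001.

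[15] R. Rigobon, "Identification through heteroskedasticity," *Rev. Econ. Stat.*, vol. 85, 2003.

[16] D. E. Tyler, F. Critchley, L. Dümbgen, and H. Oja, "Invariant co-ordinate selection," *J. R. Stat. Soc. B*, vol. 71, 2009.

[17] D. Hong, F. Yang, J. A. Fessler, and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," arXiv:1810.12862.

[18] J. K. Behne and G. Reeves, "Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity," arXiv:2106.11950.

[19] Y. Zhang and M. Mondelli, "Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods," arXiv:2405.13912.

[20] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019.

[21] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

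[22] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[23] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," *Ann. Sci. Éc. Norm. Supér.*, vol. 47, 2014; arXiv:1105.4345.

[24] J. M. Kosterlitz, D. J. Thouless, and R. C. Jones, "Spherical model of a spin-glass," *Phys. Rev. Lett.*, vol. 36, 1976.

[25] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, 2022.

## Appendix A. Proof of Theorem 1

In the appendices, limits of random quantities are in probability, "w.h.p." means with probability tending to one, and $C$ denotes constants independent of $N$. Matrix norms are spectral norms. We write $\omega=\tau w(\tau)$, which is bounded, and $B=1+t/\tau$, so that $b(w)=\mathbb E[\ell B]/c$.

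We use two published results.

**(F1)** [21, 22]. Let $\mathbf G$ be an $N'\times n$ standard complex Gaussian matrix with $N'/n\to c$. Let $\boldsymbol\Omega$ be an independent diagonal matrix of i.i.d. copies of a bounded real variable $\omega$. The spectral distribution of $\mathbf G\boldsymbol\Omega\mathbf G^H/n$ converges almost surely to a law with Stieltjes transform $\mathfrak m$. Put

$$
\zeta(x)=-\frac cx+\mathbb E\frac{\omega}{1+x\omega}.
$$

If $x\ne0$ is real, $-1/x$ is outside the support of $\omega$, and $\zeta'(x)>0$, then $\zeta(x)$ is outside the support of the limiting law and $c\,\mathfrak m(\zeta(x))=x$.

**(F2)** [23, Corollary 2.2]. Say that a sequence of Hermitian matrices has *no outliers* if, almost surely, its spectral distribution converges to a compactly supported law and its eigenvalues eventually lie in any given neighborhood of that support. Suppose that $\mathbf X$ and $\mathbf Y\succeq0$ are independent, have no outliers, and one of them is unitarily invariant. Then $\mathbf Y^{1/2}\mathbf X\mathbf Y^{1/2}$ has no outliers.

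**Lemma 1.** *Let $w$ be admissible and $k\ge0$ fixed. Let $(\tau_j,\boldsymbol\xi_j)$ be i.i.d. with a fixed law, with $\boldsymbol\xi_j\in\mathbb C^k$ and $\mathbb E[|\omega|\|\boldsymbol\xi\|^2]<\infty$. Let the $\mathbf g_j\sim\mathcal{CN}(\mathbf 0,\mathbf I_{N'})$ be i.i.d. and independent of these, with $N'/n\to c$. Write*

$$
\mathbf S=\frac1n\sum_j\omega_j\begin{bmatrix}\boldsymbol\xi_j\\ \mathbf g_j\end{bmatrix}\begin{bmatrix}\boldsymbol\xi_j\\ \mathbf g_j\end{bmatrix}^H=\begin{bmatrix}\mathbf S_{11}&\mathbf S_{12}\\ \mathbf S_{21}&\mathbf A\end{bmatrix}.
$$

*Then $\|\mathbf S\|\le C$ and $\mathbf A\succeq\mathbf I/C$ w.h.p., $n^{-1}\operatorname{tr}\mathbf A^{-1}\to\delta$, and*

$$
\mathbf S_{11}-\mathbf S_{12}\mathbf A^{-1}\mathbf S_{21}\to\mathbf F=\frac{\mathbb E[\ell\,\boldsymbol\xi\boldsymbol\xi^H]}{\delta},
\qquad
\mathbf S_{12}\mathbf A^{-2}\mathbf S_{21}\to\mathbf J=\frac{\mathbb E[\ell^2\boldsymbol\xi\boldsymbol\xi^H]}{c-\mathbb E\ell^2}.
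\tag{10}
$$

*If $\mathbf F\succ0$, then also $\mathbf S\succeq\mathbf I/C$ w.h.p. and $n^{-1}\operatorname{tr}\mathbf S^{-1}\to\delta$.*

*Proof.* Let $\mathbf G=[\mathbf g_1,\dots,\mathbf g_n]$. The bound on $\|\mathbf S\|$ follows from the law of large numbers and $\|\mathbf G\|\le C\sqrt n$.

We first locate the spectrum of $\mathbf A$. The function

$$
x^2\zeta'(x)=c-\mathbb E\Big(\frac{x\omega}{1+x\omega}\Big)^2
$$

is nonincreasing for $x>0$ as long as $\inf(1+x\omega)>0$, and it is positive at $\delta$. Hence $\zeta'>0$ on $(0,\delta']$ for some $\delta'>\delta$. Also $\zeta(0+)=-\infty$ and $\zeta(\delta)=0$. No smaller positive number is a zero of $\zeta$, which proves the uniqueness of $\delta$ in (5). By (F1), the limiting spectrum of $\mathbf A$ lies above $\zeta(\delta')>0$.

To exclude outliers, write $\mathbf G/\sqrt n=\mathbf W^{1/2}\mathbf V$. Here $\mathbf W$ is Wishart, and $\mathbf V$ consists of the first $N'$ rows of an independent Haar unitary $\mathbf U$. Choose $d$ with $\boldsymbol\Omega+d\mathbf I\succeq\mathbf I$. Apply (F2) to $\mathbf U(\boldsymbol\Omega+d\mathbf I)\mathbf U^H$ and the projection on the first $N'$ coordinates. The nonzero eigenvalues of the product are those of $\mathbf V\boldsymbol\Omega\mathbf V^H+d\mathbf I$ and are at least one, so $\mathbf V\boldsymbol\Omega\mathbf V^H$ has no outliers. A Wishart matrix has none, so a second application shows that $\mathbf A=\mathbf W^{1/2}\mathbf V\boldsymbol\Omega\mathbf V^H\mathbf W^{1/2}$ has none. Therefore $\mathbf A\succeq\mathbf I/C$ w.h.p., and

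$$
\frac1n\operatorname{tr}\mathbf A^{-1}\to c\,\mathfrak m(0)=\delta,
\qquad
\frac1n\operatorname{tr}\mathbf A^{-2}\to\frac1{\zeta'(\delta)}=\frac{\delta^2}{c-\mathbb E\ell^2}.
$$

For $r\in\{1,2\}$, put $\mathbf M^{(r)}=\mathbf G^H\mathbf A^{-r}\mathbf G/n$, whose norm is at most $C$ w.h.p. Then

$$
\mathbf S_{12}\mathbf A^{-r}\mathbf S_{21}=\frac1n\sum_{i,j}\omega_i\omega_jM^{(r)}_{ij}\boldsymbol\xi_i\boldsymbol\xi_j^H .
$$

Multiplying the $\mathbf g_j$ by independent uniform phases preserves the joint law and leaves $\mathbf A$ unchanged. Let $y_j=\omega_j^2\|\boldsymbol\xi_j\|^2$. Averaged over these phases, the squared Frobenius norm of the sum over $i\ne j$ is

$$
\frac1{n^2}\sum_{i\ne j}y_iy_j|M^{(r)}_{ij}|^2\le\frac{\max_jy_j}{n}\cdot\frac{\sum_iy_i}{n}\cdot\|\mathbf M^{(r)}\|^2 .
$$

This tends to zero because the $y_j$ are i.i.d. and integrable.

For the diagonal terms, the spectral conclusions above also hold when the first sample is removed from $\mathbf A$. The remaining matrix is independent of $\mathbf g_1$. The Sherman–Morrison formula and concentration of Gaussian quadratic forms give

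$$
M^{(1)}_{11}=\frac{\delta}{1+\delta\omega_1}+o(1),
\qquad
M^{(2)}_{11}=\frac{\delta^2}{(c-\mathbb E\ell^2)(1+\delta\omega_1)^2}+o(1).
$$

Let $e_j$ be the corresponding error for index $j$. It is bounded on the event $\mathcal E=\{\|\mathbf M^{(r)}\|\le C\}$. By exchangeability and dominated convergence,

$$
\mathbb E\Big[1_{\mathcal E}\,\frac1n\sum_jy_j|e_j|\Big]=\mathbb E[1_{\mathcal E}\,y_1|e_1|]\to0 .
$$

The law of large numbers and $\omega-\delta\omega^2/(1+\delta\omega)=\ell/\delta$ now give (10).

If $\mathbf F\succ0$, block inversion shows that w.h.p. $\mathbf S^{-1}$ equals $\operatorname{diag}(\mathbf 0,\mathbf A^{-1})$ plus a positive semidefinite matrix of rank $k$ and bounded norm. The last claim follows. ∎

**Reduction to a fixed model.** It suffices to prove (6) along a further subsequence of any subsequence. Multiplying all snapshots and steering vectors by an invertible matrix does not change the SINR of a weighted MVDR beamformer. We may thus assume that $\mathbf K=\mathbf I$, $\|\mathbf a\|=\|\bar{\mathbf a}\|=1$ and $\bar{\mathbf a}^H\mathbf a=\cos\theta_N$. After a fixed rotation of the $\mathbf o_j$,

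$$
\mathbf x_j=\mathbf H_N\mathbf z_j+\sqrt{\tau_j}(\mathbf I-\mathbf R)^{1/2}\mathbf o_j,
\qquad
\mathbf H_N\mathbf H_N^H=t_N\mathbf a\mathbf a^H+\mathbf R .
\tag{11}
$$

Let $k-2$ be the number of positive $\pi_i$. By Assumption 1c, the corresponding eigenvectors of $\mathbf R$ are asymptotically orthogonal to $\mathbf a$ and $\bar{\mathbf a}$. In a suitable orthonormal basis, up to errors of vanishing norm,

$$
\mathbf a=\mathbf e_1,\qquad\bar{\mathbf a}=\cos\theta\,\mathbf e_1+\sin\theta\,\mathbf e_2,\qquad\mathbf R=\mathbf R_0 .
$$

Here $\mathbf R_0$ is diagonal, with the positive $\pi_i$ in positions $3,\dots,k$ and zeros elsewhere. Along a subsequence, $\|\mathbf H_N-\mathbf H\|\to0$, where $\mathbf H$ is a fixed $k\times m$ matrix padded with zero rows.

Write $\mathbf o_j=\tilde{\mathbf g}_j$ or $\mathbf o_j=\sqrt N\tilde{\mathbf g}_j/\|\tilde{\mathbf g}_j\|$, with $\tilde{\mathbf g}_j$ standard Gaussian. Define

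$$
\mathbf x_j^0=\mathbf H\mathbf z_j+\sqrt{\tau_j}(\mathbf I-\mathbf R_0)^{1/2}\tilde{\mathbf g}_j,
\qquad
\mathbf S=\frac1n\sum_jw(\tau_j)\mathbf x_j^0\mathbf x_j^{0H}.
$$

Since $\varepsilon$ is allowed, the matrices with columns $\mathbf z_j/\sqrt{n(\tau_j+\varepsilon)}$ and $\sqrt{\tau_j}\,\tilde{\mathbf g}_j/\sqrt{n(\tau_j+\varepsilon)}$ have bounded norm w.h.p. Also $\max_j|\|\tilde{\mathbf g}_j\|^2/N-1|\to0$. So the matrices with columns $\mathbf x_j/\sqrt{n(\tau_j+\varepsilon)}$ and $\mathbf x_j^0/\sqrt{n(\tau_j+\varepsilon)}$ are bounded and differ by $o(1)$. The hypothesis on the weights then gives $\|\hat{\mathbf S}-\mathbf S\|\to0$.

**The limiting SINR.** Lemma 1 applies to $\mathbf S$, with $\boldsymbol\xi_j$ the first $k$ coordinates of $\mathbf x^0_j/\sqrt{\tau_j}$. Writing $b=b(w)$, we have

$$
\mathbb E[\boldsymbol\xi\boldsymbol\xi^H\mid\tau]=\operatorname{diag}\big(B,\,1,\,(1-\pi_i+\pi_i/\tau)_i\big),
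\qquad
\mathbf F=\frac c\delta\operatorname{diag}\Big(b,\,1,\,\big(1-\tfrac{\pi_i(1+t-b)}t\big)_i\Big).
$$

Normalize $\|\hat{\mathbf h}\|=1$ and split $\hat{\mathbf h}=(\mathbf h',\mathbf h'')$, with $\mathbf h'\in\mathbb C^k$. We have $\hat{\mathbf S}\hat{\mathbf h}=\alpha\bar{\mathbf a}$ with $|\alpha|\le\|\hat{\mathbf S}\|$. Hence

$$
\mathbf h''=-\mathbf A^{-1}\mathbf S_{21}\mathbf h'+o(1),
\qquad
\mathbf F\mathbf h'=\alpha(\cos\theta,\sin\theta,0,\dots,0)^T+o(1).
$$

The last $k-2$ diagonal entries of $\mathbf F$ are nonzero by hypothesis. Thus $\mathbf h'=h_1(1,b\tan\theta,0,\dots,0)^T+o(1)$, also when $b=0$. From $1=\|\mathbf h'\|^2+\mathbf h'^H\mathbf J\mathbf h'+o(1)$ we obtain

$$
\frac1{|h_1|^2}\to1+\frac{\mathbb E[\ell^2B]+cTb^2}{c-\mathbb E\ell^2}=\frac t{\bar\gamma(w)} .
\tag{12}
$$

Since $\gamma(\hat{\mathbf h})=t|h_1|^2+o(1)$, this proves Theorem 1. ∎

We record two by-products, in the normalization used above. First,

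$$
\frac{\hat{\mathbf h}^H\bar{\mathbf a}}{\hat{\mathbf h}^H\mathbf a}\to(1+Tb)\cos\theta .
\tag{13}
$$

Second, if $w>0$, then $b>1$ and $\mathbf F\succ0$. In that case $\hat{\mathbf S}\succeq\mathbf I/C$ w.h.p., and

$$
\bar{\mathbf a}^H\hat{\mathbf S}^{-1}\bar{\mathbf a}\to\frac{\delta\cos^2\theta}{c}\Big(\frac1b+T\Big).
\tag{14}
$$

## Appendix B. Proof of Theorem 2

### B.1. The scalar equation

Put $\eta=\gamma/t$ and $\mu=\eta+\lambda(1-\eta)$. Equation (1) reads

$$
\Phi(\eta):=\mathbb E\frac{\mu B}{1-\eta+\eta B}-(1-c)=0 .
$$

The function $\Phi$ is continuous on $(0,1]$. It satisfies $\Phi(1)=c>0$ and $\Phi(0+)=\lambda\mathbb EB-(1-c)<0$, where $\lambda\mathbb EB=0$ if $\lambda=0$. So a root exists.

Fix any root $\eta$. Let $w_\circ(\tau)=1/(\tau+t)-\lambda/\tau$, so that $\omega=1/B-\lambda$, and set $\delta=(1-\eta)/\mu$. Then

$$
1+\delta\omega=\frac{1-\eta+\eta B}{\mu B}\ge\frac\eta\mu>0 .
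$$

Since $1-\ell=1/(1+\delta\omega)$, the equation $\Phi(\eta)=0$ says that $\mathbb E\ell=c$. Moreover,

$$
\ell\,(1-\eta+\eta B)=(1-\eta)(1-\lambda B).
\tag{15}
$$

Let $b_\circ=\mathbb E[\ell B]/c$. Taking the expectation of (15), and then of (15) multiplied by $\ell$, gives

$$
\eta c\,b_\circ=(1-\eta)(1-c-\lambda\mathbb EB)>0,
$$

$$
(1-\eta)(c-\mathbb E\ell^2)=\eta\,\mathbb E[\ell^2B]+(1-\eta)c\lambda b_\circ>0 .
$$

Thus $w_\circ$ is admissible with this $\delta$. The function $w_\circ$ does not depend on $\eta$, its $\delta$ is unique, and $\eta\mapsto(1-\eta)/\mu$ is strictly decreasing. The root is therefore unique. From now on $\eta=\gamma^*/t$.

If $\mathbb EB<\infty$ or $T=0$, then $1-c-\lambda\mathbb EB=c(1-c)/(c+T\,\mathbb EB)$, so $b_\circ=b^*$. In the remaining case, $\lambda=b^*=0$. In all cases it follows that

$$
\eta Tb^*=(1-\eta)\lambda,
\qquad
\frac1\eta=1+\frac{\mathbb E[\ell^2B]+cT(b^*)^2}{c-\mathbb E\ell^2}.
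\tag{16}
$$

If $\mathbb EB<\infty$, then $w_\circ=w_0$, and comparison with (12) gives $\bar\gamma(w_0)=\gamma^*$.

### B.2. The weights $w_\varepsilon$ and achievability

As $\varepsilon\downarrow0$, we have $\lambda_\varepsilon\to\lambda$, and $\omega_\varepsilon=\tau w_\varepsilon\to\omega$ pointwise and boundedly. Since $\omega_\varepsilon\ge-\lambda_\varepsilon$ and $1-\delta\lambda=\eta/\mu>0$, the quantities $1+x\omega_\varepsilon$ stay bounded away from zero for $x$ near $\delta$. The corresponding functions $\zeta_\varepsilon$ converge to $\zeta$ there, and $\zeta$ changes sign strictly at $\delta$. Hence $\zeta_\varepsilon$ has a zero $\delta_\varepsilon\to\delta$. The associated $\ell_\varepsilon$ converge boundedly to $\ell$, so $w_\varepsilon$ is admissible for small $\varepsilon$.

By (12) and (16), part (ii) follows once we show that

$$
\mathbb E[\ell_\varepsilon B]\to cb^*,\qquad\mathbb E[\ell_\varepsilon^2B]\to\mathbb E[\ell^2B].
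$$

For $\mathbb EB<\infty$ this is dominated convergence. For $T=0$ we have $w_\varepsilon=w_\circ$.

Now let $\mathbb EB=\infty$ and $T>0$. Put $r_\varepsilon=\lambda_\varepsilon(\tau+t)/(\tau+\varepsilon)\ge0$, so that

$$
\ell_\varepsilon B=\delta_\varepsilon(1-\ell_\varepsilon)(1-r_\varepsilon).
$$

By (7), $\mathbb Er_\varepsilon\to1-c$, while $r_\varepsilon\to0$ uniformly on each set $\{\tau\ge\tau_0\}$ with $\tau_0>0$. Because $\lambda_\varepsilon\to0$, the convergence $\ell_\varepsilon\to\ell$ is uniform, and $\ell(\tau)\to0$ as $\tau\to0$. Consequently $\mathbb E[|\ell_\varepsilon|r_\varepsilon]\to0$. It follows that $\mathbb E[\ell_\varepsilon B]\to0=cb^*$ and $\mathbb E[\ell_\varepsilon^2B]\to\delta\,\mathbb E[\ell(1-\ell)]=\mathbb E[\ell^2B]$. This proves (ii).

For the lower bound in (i), fix a small $\varepsilon>0$ and use the weights $w_\varepsilon(\hat\tau_j/\delta_0)$, where $\delta_0$ is the constant in Lemma 2 of Appendix C. That lemma uses only Appendix A, and it shows that these weights satisfy the hypothesis of Theorem 1. Any sequence of parameters in (4) has a subsequence with $\theta_N\to\theta'\le\theta$. For fixed weights, (6) is nonincreasing in the angle. Since $0\le\gamma\le t$, we obtain $\liminf V_N\ge\bar\gamma(w_\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $\liminf V_N\ge\gamma^*$.

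It remains to prove the converse. We reveal the textures, take $\bar{\mathbf a}=\mathbf e_1$, and construct a prior on the class in (4). Under this prior, every sequence of beamformers will satisfy $\gamma\le\gamma^*+o(1)$ in probability. As $\gamma\le t$, this implies $\limsup V_N\le\gamma^*$.

### B.3. Converse when $\lambda>0$

Here $\mathbb EB<\infty$ and $0<\lambda<1$. Define $\varphi\in(0,\pi/2)$ by $\tan^2\varphi=T/\lambda$. Draw $\mathbf y$ uniformly from the sphere of radius $\sin\varphi$ in $\mathbb C^{N-1}$, and set

$$
\mathbf a=(\cos\varphi,\mathbf y),\qquad\boldsymbol\Sigma=\mathbf I-(1-\lambda)\mathbf a\mathbf a^H,\qquad p=\lambda t .
$$

Then $\mathbf a^H\boldsymbol\Sigma^{-1}\mathbf a=1/\lambda$, $\bar{\mathbf a}^H\boldsymbol\Sigma^{-1}\mathbf a=\cos\varphi/\lambda$ and $\bar{\mathbf a}^H\boldsymbol\Sigma^{-1}\bar{\mathbf a}=(1+T)\cos^2\varphi/\lambda$. So $t_N=t$ and $\theta_N=\theta$. The SINR is

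$$
\gamma(\mathbf h)=\frac{\lambda t\,|\mathbf h^H\mathbf a|^2}{\|\mathbf h\|^2-(1-\lambda)|\mathbf h^H\mathbf a|^2}.
\tag{17}
$$

**The posterior.** Given $\mathbf a$ and $\tau_j$, the covariance of $\mathbf x_j$ is $\tau_j(\mathbf I-\mathbf a\mathbf a^H)+\lambda(\tau_j+t)\mathbf a\mathbf a^H$. Its determinant does not depend on $\mathbf a$, and its inverse is

$$
\frac1{\tau_j}\mathbf I+\frac{w_0(\tau_j)}{\lambda}\,\mathbf a\mathbf a^H .
$$

The posterior density of $\mathbf y$ on the sphere is therefore proportional to $\exp(-n\,\mathbf a^H\mathbf S\mathbf a/\lambda)$, where $\mathbf S=n^{-1}\sum_jw_0(\tau_j)\mathbf x_j\mathbf x_j^H$.

Let $\mathbf S_\perp$ be $\mathbf S$ without its first row and column, and let $\mathbf s$ be its first column without the first entry. Conditionally on $\mathbf a$, apply Lemma 1 to $\mathbf S_\perp$, with $k=1$ and first basis vector $\mathbf y/\|\mathbf y\|$. In that basis the law does not depend on $\mathbf a$, and $\mathbb E[|\xi|^2\mid\tau]=\cos^2\varphi+\lambda B\sin^2\varphi$. Hence $F=c(\cos^2\varphi+\lambda b^*\sin^2\varphi)/\delta>0$. With $q=\eta/\mu$, we get

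$$
\mathbf I/C\preceq\mathbf S_\perp\preceq C\,\mathbf I\ \text{ w.h.p.},
\qquad
\frac\lambda n\operatorname{tr}\mathbf S_\perp^{-1}\to\lambda\delta=1-q .
\tag{18}
$$

Thus, w.h.p., the posterior density is proportional to the restriction to the sphere of the density $f$ of

$$
\Gamma=\mathcal{CN}\Big(\mathbf y_0,\ \frac\lambda n\mathbf S_\perp^{-1}\Big),\qquad\mathbf y_0=-\cos\varphi\;\mathbf S_\perp^{-1}\mathbf s .
$$

**The Gaussian law concentrates at the radius of the sphere.** The vector $\mathbf h_0=(\cos\varphi,\mathbf y_0)$ satisfies $\mathbf S\mathbf h_0\in\operatorname{span}(\bar{\mathbf a})$. It is therefore the weighted MVDR beamformer for $w_0$. The steering vectors normalized as in (13) are $\sqrt\lambda\,\mathbf a$ and $\sqrt\lambda\,\bar{\mathbf a}\cos\theta/\cos\varphi$. By (13) and (16),

$$
\mathbf h_0^H\mathbf a\to\frac1{1+Tb^*}=q .
$$

Since $\gamma(\mathbf h_0)\to t\eta$, equation (17) gives

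$$
\|\mathbf h_0\|^2\to q^2\Big(\frac\lambda\eta+1-\lambda\Big)=q .
\tag{19}
$$

By (18) and (19), the mean of $\|\mathbf y\|^2$ under $\Gamma$ tends to

$$
(q-\cos^2\varphi)+(1-q)=\sin^2\varphi ,
$$

and its variance is $O(1/n)$. For each fixed $\Delta>0$, the shell $\{|\|\mathbf y\|-\sin\varphi|\le\Delta\}$ therefore has $\Gamma$-measure at least $1/2$ w.h.p.

**No beamformer does better.** We compare the spherical and Gaussian measures, a device familiar from spherical spin models [24]. Let $\mathbf h=(h_1,\mathbf h_\perp)$ be any unit vector computed from the data and independent randomness, and condition on both. Fix $\rho>0$ and $0<\Delta\le\min(\rho,\tfrac12\sin\varphi)$.

By (18) and (19), the function $r\mapsto\log\big(r^{2N-3}f(r\mathbf u)\big)$ is $Cn$-Lipschitz on $[\tfrac12\sin\varphi,2]$, uniformly over unit vectors $\mathbf u$. Moving a point of the shell radially to the sphere changes $\mathbf h_\perp^H\mathbf y$ by at most $\rho$. Integration in polar coordinates gives, w.h.p.,

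$$
\mathbb P\big(|\mathbf h_\perp^H(\mathbf y-\mathbf y_0)|>2\rho\ \big|\ \text{data}\big)
\le e^{2C\Delta n}\,\frac{\Gamma\big(|\mathbf h_\perp^H(\mathbf y-\mathbf y_0)|>\rho\big)}{\Gamma\big(|\|\mathbf y\|-\sin\varphi|\le\Delta\big)}
\le2e^{2C\Delta n-\rho^2n/C}.
$$

The constant $C$ does not depend on $\Delta$, so the bound tends to zero for small $\Delta$. Hence $\mathbf h^H(\mathbf a-\mathbf h_0)\to0$. By (19),

$$
|\mathbf h^H\mathbf a|^2\le q+o(1).
$$

For unit vectors, (17) is increasing in $|\mathbf h^H\mathbf a|^2$, and its value at $q$ is $t\eta=\gamma^*$. This is the required bound.

### B.4. Converse when $\lambda=0$

Here parameters with no mismatch suffice, and we use the wide-prior argument for least squares (see [25]). Take $\mathbf a=\mathbf e_1$, $p=t$ and

$$
\boldsymbol\Sigma=\mathbf L\mathbf L^H,\qquad\mathbf L=\begin{bmatrix}1&\boldsymbol\beta^H\\ \mathbf 0&\mathbf I\end{bmatrix},\qquad\boldsymbol\beta\sim\mathcal{CN}(\mathbf 0,\mathbf I_{N-1}).
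$$

Then $t_N=t$ and $\theta_N=0$. The last $N-1$ coordinates of $\mathbf x_j$ are $\sqrt{\tau_j}\,\mathbf g_j$, with $\mathbf g_j$ standard Gaussian. The first coordinate is $\sqrt{\tau_j}\,\boldsymbol\beta^H\mathbf g_j$ plus conditionally independent $\mathcal{CN}(0,\tau_j+t)$ noise.

The posterior of $\boldsymbol\beta$ is therefore Gaussian with covariance $(\mathbf I+n\mathbf A)^{-1}$, where $\mathbf A$ is the matrix of Lemma 1 for $w_\circ$. This covariance has norm $O(1/n)$, and its trace tends to $\delta=(1-\eta)/\eta$.

A beamformer with first coordinate zero has zero SINR. Any other can be scaled to $(1,-\mathbf v)$, and its SINR is $t/(1+\|\boldsymbol\beta-\mathbf v\|^2)$. The posterior mean of $\|\boldsymbol\beta-\mathbf v\|^2$ is at least $\delta-o(1)$. Its posterior variance is at most $O(1/n)$ times that mean. By Chebyshev's inequality, the SINR is at most $t/(1+\delta)+o(1)=\gamma^*+o(1)$. This completes the proof of Theorem 2. ∎

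## Appendix C. Proof of Theorem 3

Let $\delta_0>0$ solve $\mathbb E[\delta_0\tau/(1+\delta_0\tau)]=c$.

**Lemma 2.** *Under Assumption 1, for every allowed $\varepsilon$,*

$$
\max_j\frac{|\hat\tau_j-\delta_0\tau_j|}{\tau_j+\varepsilon}\to0 .
$$

*Proof.* The $\hat\tau_j$ are invariant under invertible linear maps, so we may use the form (11). Put $\mathbf Q=(\sum_l\mathbf x_l\mathbf x_l^H)^{-1}$, and let $\mathbf Q_j$ be the same matrix with snapshot $j$ omitted.

Split the indices into a fixed number $L$ of nearly equal blocks, with $c<1-1/L$. The snapshots outside any one block satisfy Assumption 1 with a limiting ratio below one. Apply the lower bound preceding (14) to them, with the weight $1/(1+\tau)\le1$. This shows that $\max_j\|\mathbf Q_j\|\le C/n$ w.h.p.

Let $\mathbf P$ be the projection on the range of $\mathbf R$. By (11),

$$
\Big|\sqrt{\hat\tau_j}-\sqrt{\tau_j\,\mathbf o_j^H\mathbf Q_j\mathbf o_j}\Big|\le\frac C{\sqrt n}\big(\|\mathbf z_j\|+\sqrt{\tau_j}\,\|\mathbf P\mathbf o_j\|\big).
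$$

The variables $\|\mathbf z_j\|^2/(\tau_j+\varepsilon)$ are i.i.d. and integrable, so their maximum is $o(n)$. Also $\max_j\|\mathbf P\mathbf o_j\|^2=O(\log n)$, because $\mathbf P$ has bounded rank. The right side is thus $o(1)\sqrt{\tau_j+\varepsilon}$, uniformly in $j$.

The matrix $\mathbf Q_j$ is independent of $\mathbf o_j$. Exponential concentration of quadratic forms and a union bound give $\mathbf o_j^H\mathbf Q_j\mathbf o_j=\operatorname{tr}\mathbf Q_j+o(1)$ uniformly. The difference $\mathbf Q_j-\mathbf Q$ has rank one and norm at most $C/n$, and $\operatorname{tr}\mathbf Q\le C$. Hence, uniformly in $j$,

$$
\hat\tau_j=\tau_j\operatorname{tr}\mathbf Q+o(1)(\tau_j+\varepsilon).
$$

Finally, the Sherman–Morrison formula gives $\sum_j\hat\tau_j/(1+\hat\tau_j)=\sum_j\mathbf x_j^H\mathbf Q\mathbf x_j=N$. The law of large numbers and the strict monotonicity of $x\mapsto\mathbb E[x\tau/(1+x\tau)]$ force $\operatorname{tr}\mathbf Q\to\delta_0$. ∎

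By Lemma 2, the weights $\delta_0/(\hat\tau_j+i)$ approximate the positive function $1/(\tau+i/\delta_0)$ in the sense of Theorem 1. Let $\delta_i$ and $\ell_i$ be the quantities in (5) for that function, and let $\kappa_i=\mathbb E[\ell_i/\tau]/c$. The summands defining $\hat\delta_i$ and $\hat\kappa_i$ are bounded and continuous, and they increase with $\hat\delta_i$. So $\hat\delta_i\to\delta_i$ and $\hat\kappa_i\to\kappa_i/\delta_0$. By (14), after division by a positive factor that does not depend on $i$,

$$
f_i\to\frac1{1+t\kappa_i}+T .
\tag{20}
$$

We check that the $\kappa_i$ are distinct. For $u>0$, let $\mathbb E_u$ denote expectation under the probability law proportional to $\nu(d\tau)/(\tau+u)$. For $u'>u$, the ratio $(\tau+u)/(\tau+u')$ is strictly increasing in $\tau$. Since $\nu$ is not a point mass, $\mathbb E_u\tau$ is strictly increasing in $u$.

With $u_i=i/(\delta_0(1+\delta_i))$, we have

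$$
\ell_i=\frac{\delta_i}{1+\delta_i}\cdot\frac\tau{\tau+u_i},\qquad\frac1{\kappa_i}=\mathbb E_{u_i}\tau .
$$

If $u_i=u_l$, then $\mathbb E\ell_i=\mathbb E\ell_l$ forces $\delta_i=\delta_l$, and hence $i=l$. So the $\kappa_i$ are distinct.

The outputs of Step 3 do not change under a common scaling of the $f_i$. With the scaling of (20),

$$
D_i\to\frac{\delta_0t}{(1+t\kappa_1)(1+t\kappa_i)} .
$$

The denominator of $\hat t$ has a nonzero limit because $\kappa_2\ne\kappa_3$. Substitution gives $\hat t\to\delta_0t$ and $\hat T\to T$.

Now let $\varepsilon$ be allowed and put $\varepsilon'=\varepsilon/\delta_0$. Lemma 2 and the law of large numbers give $\hat\lambda\to\lambda_{\varepsilon'}$ and

$$
\max_j\,(\tau_j+\varepsilon')\,|\delta_0\hat w_j-w_{\varepsilon'}(\tau_j)|\to0 .
$$

A common positive factor in the weights does not affect the beamformer. For small allowed $\varepsilon$, Theorem 2(ii) shows that $w_{\varepsilon'}$ is admissible and that $\pi_i(1+t-b(w_{\varepsilon'}))\ne t$. Theorem 1 then gives $\gamma(\hat{\mathbf h}_\varepsilon)\to\bar\gamma(w_{\varepsilon'})$. Both claims follow from Theorem 2(ii). ∎

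## Appendix D. Proof of Corollary 1

For (i), $w_0(1)>0$ because $\lambda(1+t)<1-c$, so (2) is SMI. Then $\ell=c$, and (6) gives the stated value. Part (iii) holds because $\lambda=0$ in (1).

For the other parts, recall from Appendix B that $\Phi$ is negative below its unique root and positive above it. It can also be written as

$$
\Phi(\eta)=c-(1-\eta)\,\mathbb E\frac{1-\lambda B}{1-\eta+\eta B}.
$$

For (ii), fix $\eta\in(0,1)$. If $\lambda=0$, the expectation is positive and does not depend on $c$. Otherwise $\lambda\le1/\mathbb EB$, so the expectation is at least

$$
-\frac1{\mathbb EB}\operatorname{Cov}\Big(B,\frac1{1-\eta+\eta B}\Big)>0 .
$$

In both cases $\Phi(\eta)<0$ for small $c$, and so $\gamma^*>t\eta$.

For (iv), nonnegative weights give $0\le\ell<1$, so $b(w)\ge1+\kappa_0t$. Together with $\mathbb E\ell^2\ge c^2$, equation (6) yields (8). Choosing $M$ with $\mathbb P(\tau>M)\le c/2$ shows that $\kappa_0\ge1/(2M)$.

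Now fix $\gamma>0$ and let $t\to\infty$. If $\mathbb E[1/\tau]=\infty$, then $\Phi(\gamma/t)\to\mathbb E[\gamma/(\tau+\gamma)]-(1-c)$. This function is strictly increasing and has a positive zero, which is the limit of $\gamma^*$.

If $\mathbb E[1/\tau]<\infty$, then $\lambda t\to(1-c)/\mathbb E[1/\tau]$, and

$$
\Phi(\gamma/t)\to\mathbb E\Big[\frac\gamma{\tau+\gamma}\Big]\left(1-(1-c)\frac{\mathbb E_\gamma[1/\tau]}{\mathbb E[1/\tau]}\right),
$$

with $\mathbb E_\gamma$ as in Appendix C. For constant $\tau$, this is positive for every $\gamma>0$, so $\gamma^*\to0$. For nonconstant $\tau$, the monotone ratio used in Appendix C shows that $\mathbb E_\gamma[1/\tau]$ is strictly decreasing in $\gamma$. Its limits at $0$ and $\infty$ are $\mathbb E[1/\tau^2]/\mathbb E[1/\tau]$ and $\mathbb E[1/\tau]$.

If (9) holds, the limiting function therefore changes sign at a unique positive $\gamma$, and $\gamma^*$ converges to that point. If (9) fails, it is positive for every $\gamma>0$, and $\gamma^*\to0$. ∎
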